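# On the Limit Averages of Cyclic Bayesian Networks: A Proof by Affine Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network with directed cycles can be given a meaning by unfolding it along a cutset and averaging over the levels. Baier, Dubslaff, Hermanns, and Käfer showed that this limit average semantics is always defined and equals a semantics obtained from a finite Markov chain. Their argument imports the convergence theorem for long-run frequencies. We give a short proof that needs no Markov chain theory, convergent subsequences, or decomposition of a matrix. It rests on one observation: zero is an affine combination of the differences between consecutive levels. The same combination of the levels themselves is the limit average.

## 1 Introduction

A *Bayesian network* (BN) describes a joint distribution by a directed acyclic graph and conditional probability tables (CPTs). Mutual influence does not fit this format. If stress disturbs sleep and poor sleep causes stress, the natural graph has a cycle, and the product of the tables need not be a distribution.

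Baier et al. [1] cut all cycles at a set of nodes and evaluate the resulting acyclic network repeatedly, feeding each output back as the next input. Their main theorem [1, Theorem 1] states that the limit average of this process is given by the long-run frequencies of a Markov chain on the assignments of the cutset. It holds for every network, cutset, and starting distribution.

Two things have to be shown: that both constructions produce the same sequence, and that the averages of this sequence converge. The first is a matter of linearity, and here we follow [1]. The second carries the difficulty, since the chain may be reducible and periodic. In [1] it is quoted from [6], and stationarity of the limit is derived from the bottom strongly connected components of the chain.

In this paper, we replace both of these ingredients by a few lines of affine algebra. We first write down a stationary vector as a finite combination of levels, and then check that the averages approach it. Section 4 contains the whole proof, and Section 5 compares it with the known ones.

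### 1.1 Notation

For a finite set $\mathcal V$ of Boolean variables, $\mathit{Asg}(\mathcal V)$ is the set of assignments, and $b_{\mathcal U}$ is the restriction of an assignment $b$ to $\mathcal U\subseteq\mathcal V$. Distributions are row vectors. We write $\mu|_{\mathcal U}$ for a marginal, $\mathit{Dirac}(b)$ for the point mass at $b$, and $\|\cdot\|$ for the $\ell^1$-norm. In a directed graph, $\mathit{Pre}(X)$ is the set of parents of $X$, and $\mathit{Init}$ is the set of *initial* nodes, those without parents.

The *affine hull* of a non-empty set of vectors in $\mathbb R^N$ consists of their finite combinations $\sum_j a_jx_j$ with real weights satisfying $\sum_j a_j=1$. It is a translate of a linear subspace, hence the solution set of a system of linear equations, and therefore closed.

## 2 Generalized Bayesian Networks

All definitions in this paper are those of [1].

**Definition 1 (Generalized BN).** A *GBN* $\mathcal B$ consists of a finite directed graph $\langle\mathcal V,\mathcal E\rangle$, a distribution $\iota$ on $\mathit{Asg}(\mathit{Init})$, and a distribution $\Pr(\cdot\mid b)$ on the values of $X$ for each non-initial node $X$ and each $b\in\mathit{Asg}(\mathit{Pre}(X))$. A *cutset* is a set $\mathcal C\subseteq\mathcal V$ that meets every directed cycle.

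An acyclic GBN has a joint distribution given by the *chain rule*

$$
v\ \longmapsto\ \iota(v_{\mathit{Init}})\prod_{X\in\mathcal V\setminus\mathit{Init}}\Pr\bigl(v_X\mid v_{\mathit{Pre}(X)}\bigr).
$$

Summing out the non-initial nodes in reverse topological order shows that the total mass is one.

## 3 Limit and Limit Average Semantics

### 3.1 Intuition

*Example 1.* Take the cycle $X\to Y\to X$, let $Y$ copy $X$, and cut at $X$. Let $p_i$ be the probability that $X$ is true after $i$ rounds, with $p_0=0$.

If $X$ negates $Y$, the sequence is $0,1,0,1,\dots$. It has no limit, but

$$\tfrac12p_i+\tfrac12p_{i+1}=\tfrac12\qquad\text{for all } i.$$

If instead $X$ copies $Y$ with probability $\frac34$ and negates it otherwise, the sequence is $0,\frac14,\frac38,\frac7{16},\dots$, and

$$-p_i+2p_{i+1}=\tfrac12\qquad\text{for all } i.$$

In both cases, a sliding combination with weights summing to one is constant, which forces the limit average to be $\frac12$. We will see that such weights always exist. The second case shows that negative weights must be allowed, as no convex combination of finitely many $p_i$ reaches $\frac12$.

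### 3.2 Formal Definition

Fix a GBN $\mathcal B$ with cutset $\mathcal C$. Let $\mathcal C'$ contain a fresh copy $X'$ of each $X\in\mathcal C$. Put $\hat X=X'$ for $X\in\mathcal C$ and $\hat X=X$ otherwise. For $v\in\mathit{Asg}(\mathcal V\cup\mathcal C')$, define $\hat v\in\mathit{Asg}(\mathcal V)$ by $\hat v(X)=v(\hat X)$.

**Definition 2 (Dissected GBN).** Let $\gamma$ be a distribution on $\mathit{Asg}(\mathcal C)$. The *dissected GBN* has nodes $\mathcal V\cup\mathcal C'$ and an edge $X\to\hat Y$ for each edge $X\to Y$ of $\mathcal B$. For non-initial $Y$, the node $\hat Y$ carries the CPT of $Y$. The nodes in $\mathcal C$ are distributed by $\gamma$ and, independently, the nodes $\hat X$ with $X\in\mathit{Init}$ by $\iota$.

In [1] the initial distribution is written $\iota\otimes\gamma$, which presupposes $\mathcal C\cap\mathit{Init}=\varnothing$. Definition 2 agrees with this and also covers cutsets that contain initial nodes.

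No edge enters $\mathcal C$ or leaves $\mathcal C'$, and $\mathcal V\setminus\mathcal C$ contains no cycle. The dissected GBN is thus acyclic, and its joint distribution is

$$
\delta_\gamma(v)=\gamma(v_{\mathcal C})\,w(v),
\qquad
w(v)=\iota(\hat v_{\mathit{Init}})\prod_{X\in\mathcal V\setminus\mathit{Init}}\Pr\bigl(\hat v_X\mid v_{\mathit{Pre}(X)}\bigr).
\tag{1}
$$

Let $\mathit{Next}(\gamma)$ and $\mathit{Extend}(\gamma)$ be the distributions of $\hat v$ and of $v_{\mathcal V}$, respectively, under $\delta_\gamma$.

**Definition 3 (Limit and limit average semantics).** Given a distribution $\gamma_0$ on $\mathit{Asg}(\mathcal C)$, the *levels* are $\gamma_{i+1}=\mathit{Next}(\gamma_i)|_{\mathcal C}$. Whenever the respective limit exists, put

$$
\mathit{Lim}(\mathcal B,\mathcal C,\gamma_0)=\mathit{Extend}\Bigl(\lim_{n\to\infty}\gamma_n\Bigr),
$$

$$
\mathit{LimAvg}(\mathcal B,\mathcal C,\gamma_0)=\mathit{Extend}\Bigl(\lim_{n\to\infty}\frac1{n+1}\sum_{i=0}^n\gamma_i\Bigr).
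$$

## 4 Markov Chain Semantics

**Definition 4 (Markov chain semantics).** The *cutset Markov chain* has states $\mathit{Asg}(\mathcal C)$ and transition matrix $\mathbf P(b,c)=\mathit{Next}(\mathit{Dirac}(b))|_{\mathcal C}(c)$. A vector $\gamma$ is *stationary* if $\gamma\mathbf P=\gamma$. Put

$$
\mathit{MCS}(\mathcal B,\mathcal C,\gamma_0)=\mathit{Extend}\Bigl(\lim_{n\to\infty}\frac1{n+1}\sum_{i=0}^n\gamma_0\mathbf P^i\Bigr).
$$

We do not assume that this limit exists. Its existence is part of the theorem.

**Theorem 1** ([1, Theorem 1]). *For every GBN $\mathcal B$, cutset $\mathcal C$, and distribution $\gamma_0$ on $\mathit{Asg}(\mathcal C)$, both sides of the following equation are defined, and*

$$\mathit{MCS}(\mathcal B,\mathcal C,\gamma_0)=\mathit{LimAvg}(\mathcal B,\mathcal C,\gamma_0).$$

*Their common value is $\mathit{Extend}(\gamma)$ for a stationary distribution $\gamma$.*

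*Proof. Step 1: the sequences agree.* By (1),

$$
\gamma_{i+1}(c)=\sum_b\gamma_i(b)\sum_{v:\ v_{\mathcal C}=b,\ \hat v_{\mathcal C}=c}w(v).
$$

The inner sum is $\mathbf P(b,c)$, by (1) applied to $\mathit{Dirac}(b)$. Hence $\gamma_i=\gamma_0\mathbf P^i$, and both semantics average the same sequence.

*Step 2: a combination of levels is stationary.* Let $d_i=\gamma_{i+1}-\gamma_i$. The affine hull of $d_0,d_1,\dots$ contains the vectors

$$\frac{d_0+\dots+d_{n-1}}n=\frac{\gamma_n-\gamma_0}n,$$

which tend to $0$. Being closed, it contains $0$. So there are reals $a_0,\dots,a_m$ with

$$
\sum_{j=0}^m a_j=1\qquad\text{and}\qquad\sum_{j=0}^m a_jd_j=0.
\tag{2}
$$

The second equation says that $\gamma:=\sum_j a_j\gamma_j$ satisfies $\gamma\mathbf P=\gamma$.

*Step 3: this combination is the limit average.* For every $i$ we have $\gamma=\gamma\mathbf P^i=\sum_j a_j\gamma_{i+j}$. As the weights sum to one,

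$$
\gamma-\frac1{n+1}\sum_{i=0}^n\gamma_i
=\frac1{n+1}\sum_{j=0}^m a_j\sum_{i=0}^n(\gamma_{i+j}-\gamma_i).
$$

The inner sum telescopes to $\sum_{k=0}^{j-1}(\gamma_{n+1+k}-\gamma_k)$, which has norm at most $2j$. The right-hand side is therefore $O(1/n)$. So the averages converge to $\gamma$, which is a distribution because it is a limit of distributions. Both semantics equal $\mathit{Extend}(\gamma)$. ∎

### 4.1 Properties

We record three consequences, with proofs in the appendix. None of them is needed for Theorem 1. Write $[\![\mathcal B]\!]_{\text{Lim-}\mathcal C}$, $[\![\mathcal B]\!]_{\text{LimAvg-}\mathcal C}$, and $[\![\mathcal B]\!]_{\text{MC-}\mathcal C}$ for the sets of values the three semantics take as $\gamma_0$ varies. Since the limit was stationary by construction, [1, Lemma 3] follows without inspecting the graph of the chain.

**Corollary 1.** *The sets $[\![\mathcal B]\!]_{\text{Lim-}\mathcal C}$, $[\![\mathcal B]\!]_{\text{LimAvg-}\mathcal C}$, and $[\![\mathcal B]\!]_{\text{MC-}\mathcal C}$ are non-empty and all equal $\{\mathit{Extend}(\gamma):\gamma\text{ a stationary distribution}\}$.*

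The proof also shows that unfolding to a bounded depth yields the exact semantics, even for reducible or periodic chains.

**Corollary 2.** *System (2) is solvable with $m=2^{|\mathcal C|}-1$, and every solution satisfies $\mathit{LimAvg}(\mathcal B,\mathcal C,\gamma_0)=\mathit{Extend}(\sum_j a_j\gamma_j)$.*

Adding the classical contraction estimate of Markov and Doeblin recovers the result on smooth GBNs [1, Corollary 1].

**Corollary 3.** *If all CPT entries and all values of $\iota$ are positive, then $\mathit{Lim}(\mathcal B,\mathcal C,\gamma_0)$ is defined for every $\gamma_0$ and does not depend on it.*

## 5 Related Work

Theorem 1 is due to Baier et al. [1], and Step 1 spells out the linearity used in the proof of their Lemma 2. Convergence of the averages of a finite Markov chain is classical [3,6]. Our contribution is only the route taken in Steps 2 and 3, which we have not seen used for this purpose. It should be compared with the following arguments.

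*Structural proofs* classify the states, treat each recurrent class, and combine the results using absorption probabilities. This is the theory invoked in [1]. The short proof of Gajser [5] instead combines the Jordan form of $(\mathbf I+\mathbf P)/2$ with a theorem on binomial means.

*Compactness proofs* (see [3]) extract a convergent subsequence of the averaged matrix powers and show that its limit is invariant. They then prove that any two such limits agree, and deduce convergence of the full sequence. Schinazi [7] gives a streamlined account of how this method produces a stationary distribution. The telescoping sum in Step 2 is borrowed from this argument. Applied to the affine hull, it makes the subsequence and the comparison of limit points unnecessary.

*Mean ergodic proofs*, in the tradition of Riesz and Yosida [10], split the space into the kernel and the range of $\mathbf I-\mathbf P$. In finite dimension, one computes the limit on each subspace, infers that they intersect trivially, and counts dimensions to see that they span. Our proof follows a single orbit and needs neither the intersection argument nor the dimension count. Closest to it is Eberlein's theorem [4], by which a fixed point in the *closed convex* hull of an orbit is the limit of the averages. Step 3 is the computation behind that theorem. Passing to the *affine* hull removes both the compactness argument that finds the fixed point and its approximation by finite combinations. The compactness and splitting proofs are themselves short, so the saving over them is smaller than over the structural ones.

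*Extrapolation methods* use weights as in (2) to compute limits of linear iterations. This goes back to Cabay and Jackson [2] and was extended to singular systems by Sidi [8]. Sundaram and Hadjicostis [9] use such weights for finite-time consensus. The formula in Corollary 2 is thus of a known kind. In those works, the weights come from a minimal polynomial, and normalizing them requires information about the eigenvalue $1$. Step 2 obtains normalized weights from boundedness alone, so that the formula can serve to prove that the limit exists.

## 6 Conclusion

The agreement of the limit average and Markov chain semantics, including the existence of both, follows from the chain rule, telescoping, and the closedness of affine subspaces of $\mathbb R^N$. The argument makes no case distinctions, and it exhibits the limit as a stationary combination of finitely many levels of the unfolding.

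## A Appendix

We prove the corollaries of Section 4.1. Throughout, $N=2^{|\mathcal C|}$.

*Proof of Corollary 1.* Let $S$ be the set of extensions of stationary distributions. A stationary $\gamma_0$ gives a constant sequence of levels, and the averages of a convergent sequence converge to its limit. Together with Theorem 1, this yields

$$
S\subseteq[\![\mathcal B]\!]_{\text{Lim-}\mathcal C}\subseteq[\![\mathcal B]\!]_{\text{LimAvg-}\mathcal C}=[\![\mathcal B]\!]_{\text{MC-}\mathcal C}\subseteq S.
$$

Applying Theorem 1 to any $\gamma_0$ shows that $S$ is non-empty. ∎

*Proof of Corollary 2.* Let $H_k$ be the affine hull of $d_0,\dots,d_k$. Each $H_k$ lies in the $(N-1)$-dimensional space of vectors with coordinate sum zero. A strict inclusion of affine subspaces raises the dimension, so $H_{k+1}=H_k$ for some $k\le N-1$. Since $d_i\mathbf P=d_{i+1}$, we get $H_k\mathbf P\subseteq H_{k+1}=H_k$. Thus $H_k$ contains every $d_i$, and Step 2 gives $0\in H_k\subseteq H_{N-1}$. This solves (2) with $m=N-1$. Step 3 applies to every solution of (2). ∎

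*Proof of Corollary 3.* All values $w(v)$ are positive. As $\mathcal C$ and $\mathcal C'$ are disjoint, the sum for $\mathbf P(b,c)$ in Step 1 is non-empty, so the least entry $\varepsilon$ of $\mathbf P$ is positive. Subtracting $\varepsilon$ from every entry gives a non-negative matrix $\mathbf Q$ with row sums $1-N\varepsilon<1$. For every $x$ with coordinate sum zero,

$$\|x\mathbf P\|=\|x\mathbf Q\|\le(1-N\varepsilon)\|x\|.$$

Fix a stationary distribution $\gamma$, which exists by Theorem 1. Applying the estimate to $x=\gamma_i-\gamma$ for $i=0,\dots,n-1$ gives $\|\gamma_n-\gamma\|\le2(1-N\varepsilon)^n$ for every $\gamma_0$. Hence $\mathit{Lim}(\mathcal B,\mathcal C,\gamma_0)=\mathit{Extend}(\gamma)$. ∎
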